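# How Depth Collapses Low-Rank Adaptation to Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bottleneck bounds for low-rank adaptation (LoRA) avoid linearization by treating one layer at a time. They reduce to the ambient dimension when the frozen features have full rank, and they do not exclude spurious local minima. We show that in deep residual networks the interaction between layers gives much stronger conclusions. Consider a generic frozen network whose blocks vary analytically with depth. For every dataset, every smooth loss bounded below and every LoRA rank, second-order stationary points of the weight-decayed objective with bounded value have **rank at most one** in all but a vanishing fraction of the layers as the depth grows. Apart from boundedly many large layers, the layers of higher rank also carry arbitrarily little trace norm. The same argument excludes spurious local minima, already at LoRA rank one, in any fixed norm ball on which the residual branches are uniformly contractive. Neither result uses linearization or restricted strong convexity. Both come from the fact that updates in nearby layers do not commute. An example shows that an arbitrarily small nonlinearity can turn minimizers of full rank in every layer into minimizers carried by rank-one layers.

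## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen network through updates

$$T=UV^\top,\qquad U\in\mathbb R^{m\times r},\quad V\in\mathbb R^{n\times r}.$$

Weight decay on the factors acts as a trace-norm penalty on $T$, so the objective may select a rank below $r$.

Jang et al. (2024) bounded that rank by $O(\sqrt N)$ for $N$ samples in the neural tangent kernel (NTK) model. Nguyen-Chi et al. (2026) removed the linearization. They observed that the loss sees $T$ only through its product with the frozen features, and bounded the rank by the dimension of this bottleneck. When the features have full row rank, however, their bound is $\min\{m,n\}$. Their threshold for stationary points adds the bottlenecks of all upstream layers and therefore grows with depth. This leaves the following question.

> *When many layers of a nonlinear network are adapted together, which rank does the objective select, and can training stop at a bad local minimum?*

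**Contributions.** An update of rank two can be varied in three directions along which the trace norm is linear. Alternating two such variations over nearby layers moves the output along their commutator, with either sign and at no cost in the penalty. At a second-order stationary point, this commutator must be asymptotically orthogonal to the backpropagated gradient. We prove that a generic network cannot maintain this orthogonality.

| | This work | Nguyen-Chi et al. | Jang et al. |
|---|---|---|---|
| Linearization | No | No | Yes |
| Rank guarantee | One, in almost all layers | Square root of the bottleneck rank | $O(\sqrt N)$ |
| Effect of depth | Improves the guarantee | Raises the stationarity threshold | None |
| Spurious minima excluded | Yes, in bounded stable regions | No | Yes, for $r\gtrsim\sqrt N$ |
| Networks covered | Generic deep residual | General | Linearized |

- **Rank collapse.** Theorem 4.1 and Corollary 4.2 give rank one for all bounded second-order stationary points, including all global minimizers of the trace-norm objective.
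- **A benign landscape without linearization.** Theorem 4.3 shows that bounded stable second-order stationary points have output gradient $O(\lambda)$. Without weight decay they are global minimizers for every convex output loss.
- **Genericity.** Theorem 4.4 shows that both results hold almost surely after an arbitrarily small random perturbation of the network, simultaneously for all datasets and losses.
- **Necessity of the qualifications.** Propositions 4.5 and 4.6 show that neither genericity nor the exception for large layers can be removed.

The bound of one does not depend on $N$. The depth at which it takes effect does, and our proof does not make that dependence explicit.

## 2 Related works

**Rank and landscape of LoRA.** Nguyen-Chi et al. (2026) is our starting point. We use their objective and their symmetric KKT matrix. Kim et al. (2025), Ouyang et al. (2025), McRae and Zhang (2026) and Zhang et al. (2026) prove global optimality under restricted curvature conditions, given a low-rank minimizer. We assume neither.

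**Depth in residual networks.** Timor et al. (2023), Jacot (2023) and Boix-Adsera (2025) relate depth and weight decay to low-rank structure in minimum-norm networks. Our result concerns the exact rank of individual updates at arbitrary second-order stationary points. Lu et al. (2020) and Barboni et al. (2022) obtain global optimality for continuous-depth networks with large or infinite feature spaces. Here the adapted matrices have any fixed size.

**Geometric control.** The commutator condition is due to Goh (1966). Its derivation from a finite Morse index by oscillating variations is classical (Agrachev and Sachkov, 2004, Chapter 20). Agrachev and Biolo (2018) study the related problem of controls in a ball, and Agrachev and Sarychev (2022) treat deep learning as control of ensembles.

The idea that generic systems have no Goh trajectories, proved by transversality in jet spaces, comes from Agrachev and Gauthier (2001) and Chitour et al. (2008). Their theorems do not apply here, because they perturb the control fields independently on the whole state space. Our $mn$ fields share $n$ features and act identically on every sample. The main new step is Lemma B.4, which carries out the count under these constraints on every face of the trace-norm ball. Our use of stratification to regularize controls is in the spirit of Sussmann (1986).

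## 3 Problem setup

**Residual stages.** A sample is a token matrix in $\mathbb R^{m\times\varrho}$, with $m\ge2$. A frozen network is a pair $\Theta=(b,H)$, consisting of a residual branch $b(\tau,X)\in\mathbb R^{m\times\varrho}$ and features $H(\tau,X)\in\mathbb R^{n\times\varrho}$. Given a grid $0\le\tau_0\le\dots\le\tau_L\le1$, put $h_t=\tau_{t+1}-\tau_t$ and

$$X_{i,t+1}=X_{i,t}+h_t\,b(\tau_t,X_{i,t})+T_t\,H(\tau_t,X_{i,t}),\qquad i\le N,\quad 0\le t<L. \tag{3.1}$$

Thus $T_t\in\mathbb R^{m\times n}$ adapts a matrix that writes to the residual stream, such as an attention output projection or an MLP down-projection. The *uniform grid* $\tau_t=t/L$ is the usual deep scaling (Chen et al., 2018). The *constant grid* $\tau_t=0$ is a stack of adapters sharing one feature map.

**Assumption 1.** The map $\Theta$ is real analytic on $\mathbb R\times\mathbb R^{m\times\varrho}$. Both $b$ and $H$ are $K$-Lipschitz in $X$ for $\tau\in[0,1]$.

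This holds for softmax attention and GELU or tanh blocks preceded by layer normalization with a positive stabilizing constant, when the weights are analytic in $\tau$. It is in force throughout. Unlabelled norms are Euclidean or Frobenius.

**Objective.** Write $x_t=(X_{i,t})_i$, $T_t=U_tV_t^\top$ and $R_t=\left[\begin{smallmatrix}U_t\\V_t\end{smallmatrix}\right]$. For a $C^2$ output loss $g$, a rank $r\ge1$ and $\lambda\ge0$, the objective is

$$g(x_L)+\frac\lambda2\sum_t\|R_t\|^2. \tag{3.2}$$

A *second-order stationary point* (SOSP) has zero gradient and positive semidefinite Hessian. We have $\|T_t\|_\star\le\frac12\|R_t\|^2$, with equality for balanced factors (Recht et al., 2010). Hence balanced factors of any local minimizer of $g(x_L)+\lambda\sum_t\|T_t\|_\star$ form an SOSP.

We define the *size* of layer $t$ as $w_t=h_t+\|R_t\|^2$.

**KKT matrix.** Let $p_t=(P_{i,t})_i$ be the gradient of the loss with respect to $x_t$. Put

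$$G_t=\sum_iP_{i,t+1}H(\tau_t,X_{i,t})^\top,\qquad M_t=\begin{bmatrix}\lambda I&G_t\\G_t^\top&\lambda I\end{bmatrix}.$$

First-order stationarity says $M_tR_t=0$ for all $t$.

**Degenerate arcs.** For $y=(\tau,(X_i)_i,(P_i)_i)$, write $b_i$, $H_i$ and $A_i$ for $b$, $H$ and $D_XH$ at $(\tau,X_i)$. Define $G=\sum_iP_iH_i^\top$ and form $M$ from $G$ as above. The *commutator form* on $\mathbb R^{m\times n}$ is

$$\omega(Y,Y')=\sum_i\big\langle P_i,\;Y'A_i[YH_i]-YA_i[Y'H_i]\big\rangle .$$

A bar denotes the upper right $m\times n$ block of a square matrix of order $m+n$. The continuous-depth equations, with controls $u$ and $Z$ and with $T=\bar Z$, are

$$\dot\tau=u,\qquad \dot X_i=ub_i+TH_i,\qquad \dot P_i=-u\,(D_Xb_i)^*[P_i]-A_i^*[T^\top P_i]. \tag{3.3}$$

Put $Y_a=\overline{aZ+Za^\top}$ for a square matrix $a$. The limiting optimality conditions will be

$$u\ge0,\qquad Z\succeq0,\qquad u+\operatorname{tr}Z=1,\qquad MZ=0, \tag{3.4}$$

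$$\omega(Y_a,Y_{a'})=0\quad\text{whenever }Ma=Ma'=0. \tag{3.5}$$

**Definition 3.1 (Regular networks).** A *degenerate arc* is an analytic curve $(y,u,Z)$ on an open interval that satisfies (3.3)–(3.5) and one of the following throughout:

- **(D1)** $\lambda=1$ and $\dim\ker M\ge2$.
- **(D0)** $\lambda=0$, $G=0$, $u>0$, the $X_i$ are distinct, and some $P_i\ne0$.

The network is *$N$-regular* if it has no degenerate arc with $N$ samples.

Regularity is a property of the frozen network alone. Theorem 4.4 shows that it is generic.

## 4 Main results

### 4.1 Rank collapse at second-order stationary points

**Theorem 4.1 (Small layers have rank one).** Let $\Theta$ be $N$-regular. For all $D,\varepsilon>0$ there is $\eta>0$ with the following property. Take any depth, grid, rank $r$, loss $g$ and $\lambda>0$. Every SOSP with

$$\|x_0\|\le D,\qquad \sum_t\|R_t\|^2\le D,\qquad \|\nabla g(x_L)\|\le D\lambda$$

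satisfies

$$\sum_{t:\ w_t\le\eta,\ \operatorname{rank}R_t\ge2}w_t\ \le\ \varepsilon .$$

The three bounds hold automatically on sublevel sets, which gives the following form.

**Corollary 4.2 (Deep fine-tuning has rank one).** Fix an $N$-regular network, $N$ inputs, a loss bounded below, and $\lambda>0$. For each $L$, take an SOSP of any LoRA rank, with objective values bounded in $L$. Global minimizers of the trace-norm problem are one such choice.

1. On uniform grids, only $o(L)$ layers have $\operatorname{rank}T_t\ge2$.
2. For each $\varepsilon>0$, after setting aside a number of layers bounded independently of $L$, the remaining layers of rank at least two have total trace norm at most $\varepsilon$.
3. If $\max_tw_t\to0$, truncating every $T_t$ to rank one changes the outputs and the objective by $o(1)$.

**Proof idea.** Suppose that small layers of rank at least two retain positive total size. In the limit, $M$ then has a kernel of dimension at least two on a set of positive measure. Second-order stationarity gives (3.5) on that set, and stratification produces a degenerate arc. See Appendix B.1.

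### 4.2 Absence of spurious local minima

**Theorem 4.3 (Benign landscape at every rank).** Let $\Theta$ be $N$-regular. For each $D>0$ there are $L_0$ and $C$ with the following property. Take a uniform grid with $L\ge L_0$, inputs with $\|x_0\|\le D$ and pairwise distances at least $1/D$, any loss $g$, any $r\ge1$ and any $\lambda\ge0$. Every SOSP with

$$\sum_t\|R_t\|^2\le D,\qquad \max_t\|T_t\|_2\le\frac1{2K}$$

satisfies $\|\nabla g(x_L)\|\le C\lambda$.

In particular, if $\lambda=0$ and $g$ is convex, every such point is a global minimizer. If $\|\nabla g\|^2\ge2\mu(g-\inf g)$, as for squared loss with a linear readout, its excess loss is at most $C^2\lambda^2/(2\mu)$.

**Interpretation.** The budget $D$ is arbitrary, so the features may move far from their pretrained values. The bound on $\|T_t\|_2$ prevents a single layer from merging samples or erasing gradients. The spurious minimum of Nguyen-Chi et al. lies at a nonoptimal critical point of $g$ itself. When $\lambda=0$, Theorem 4.3 shows that this is the only possible obstruction in the stated region.

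### 4.3 Regularity is generic

Write $z=(\tau,X)$. Let $\xi$ be the random network whose entries are independent copies of

$$e^{-\|z\|^2}\sum_\alpha\theta_\alpha\frac{z^\alpha}{\alpha!}, \tag{4.1}$$

where $\alpha$ runs over multi-indices and the $\theta_\alpha$ are independent and uniform on $[-1,1]$. Each derivative of $\xi$, including order zero, has a deterministic uniform bound.

**Theorem 4.4 (Generic regularity).** Let $\Theta_0$ satisfy Assumption 1.

1. For every $\delta>0$, almost surely $\Theta_0+\delta\xi$ is $N$-regular for all $N$.
2. For each $N$ and every sufficiently large $W$, the network
$$\Theta_0(z)+\sum_{j\le W}\theta_j\tanh(\langle a_j,z\rangle+c_j),\qquad \theta_j\in\mathbb R^{(m+n)\times\varrho},$$
is $N$-regular for Lebesgue-almost all weights $(\theta_j,a_j,c_j)_j$.

The choice $\Theta_0=0$ is allowed, so part 2 covers almost all weights of a finite tanh architecture.

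**Proof idea.** A degenerate arc is driven by some number $k$ of control functions but satisfies at least $k+1$ independent identities. Each differentiation adds $k$ unknowns and $k+1$ equations. Eventually the equations outnumber the unknowns. See Appendix B.2.

### 4.4 Why the qualifications are needed

In both examples $m=n=\varrho$, $N=1$ and $\lambda=1$. Minimizers are global minimizers of the trace-norm problem, and $\Theta=\Theta_0+\delta\xi$.

**Proposition 4.5 (A small nonlinearity collapses the rank).** Take the constant grid, $\Theta_0=(0,X)$, input $I$, and $g(X)=(\det X-3)^2$.

1. If $\delta=0$, every layer of every minimizer has rank $m$, for every $L$.
2. For every sufficiently small $\delta>0$, almost surely the layers of rank exactly one carry a fraction $1-o(1)$ of the trace norm of every minimizer as $L\to\infty$.

The bottleneck bound equals $m$ in both cases, so it cannot detect this change.

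**Proposition 4.6 (Large layers can have full rank).** Take $\Theta_0=(0,e^{-\|X\|^2}I)$, input $0$, and $g(X)=\frac12\|X-2I\|^2$. For all sufficiently small $\delta$, every minimizer on every grid has a layer $T_t=I+O(\delta^{1/4})$.

## 5 Conclusion

In generic deep residual networks, the part of an update that is spread over many layers has rank one, however large the bottleneck is. The same commutator mechanism removes spurious local minima. Both effects come from second derivatives that couple different layers.

**Limitations.** The constants $\eta$, $L_0$ and $C$ come from compactness and depend on $N$ and the network. The results therefore do not certify a given pretrained model at its actual depth. The frozen blocks must vary analytically with depth, and the generic perturbation acts on the whole token matrix. Query and key updates do not have the form (3.1) and are not covered.

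## References

- Agrachev, Biolo (2018). Switching in time-optimal problem with control in a ball. *SIAM J. Control Optim.*
- Agrachev, Gauthier (2001). On the subanalyticity of Carnot–Carathéodory distances. *Ann. Inst. H. Poincaré C.*
- Agrachev, Sachkov (2004). *Control Theory from the Geometric Viewpoint.* Springer.
- Agrachev, Sarychev (2022). Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.*
- Barboni, Peyré, Vialard (2022). On global convergence of ResNets: from finite to infinite width using linear parameterization. *NeurIPS.*
- Boix-Adsera (2025). On the inductive bias of infinite-depth ResNets and the bottleneck rank. Preprint.
- Chen, Rubanova, Bettencourt, Duvenaud (2018). Neural ordinary differential equations. *NeurIPS.*
- Chitour, Jean, Trélat (2008). Singular trajectories of control-affine systems. *SIAM J. Control Optim.*
- van den Dries, Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.*
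- Goh (1966). Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control.*
- Hu et al. (2022). LoRA: low-rank adaptation of large language models. *ICLR.*
- Jacot (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR.*
- Jang, Lee, Ryu (2024). LoRA training in the NTK regime has no spurious local minima. *ICML.*
- Kim, Kim, Ryu (2025). LoRA training provably converges to a low-rank global minimum or it fails loudly. *ICML.*
- Lu, Ma, Lu, Lu, Ying (2020). A mean-field analysis of deep ResNet and beyond. *ICML.*
- McRae, Zhang (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- Nguyen-Chi, Nguyen, Nguyen-Cung, Nguyen (2026). How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343.
- Ouyang, Pong, Yue (2025). Burer–Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.
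- Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica.*
- Recht, Fazel, Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review.*
- Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*
- Sussmann (1986). A weak regularity theorem for real analytic optimal control problems. *Rev. Mat. Iberoamericana.*
- Timor, Vardi, Shamir (2023). Implicit regularization towards rank minimization in ReLU networks. *ALT.*
- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*
- Zhang, Fang, Ma, Teng, Ma (2026). A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542.

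## Appendix A. Notation and auxiliary facts

Put $d=Nm\varrho$ and write (3.1) as $x_{t+1}=x_t+F_t(x_t)$. Matrices act on tuples sample by sample. We write $H_t$ and $A_t$ for the features and their derivatives at $(\tau_t,x_t)$.

**Uniform bounds.** Suppose $\|x_0\|\le D$ and $\sum_t\|R_t\|^2\le D$. Then $\sum_tw_t\le1+D$, and $F_t$ is $Kw_t$-Lipschitz with $F_t(0)=O(w_t)$. By the discrete Grönwall inequality, the $x_t$ are bounded independently of the depth and grid, and $x_L$ is Lipschitz in the updates for the norm $\sum_t\|T_t\|$.

We also have $p_t=(I+DF_t)^*p_{t+1}$. So if $p_L$ is bounded, all $p_t$ are bounded, and $(\tau_t,x_t,p_t)$ has increments $O(w_t)$. Finally, $D^2F_t=O(w_t)$ on bounded sets.

**Lemma A.1 (Index bound).** For a variation $C=(C_t)$ of the factors, put

$$Y_t=\overline{C_tR_t^\top+R_tC_t^\top},\qquad \zeta_0=0,\qquad \zeta_{t+1}=\zeta_t+DF_t[\zeta_t]+Y_tH_t,$$

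$$Q(C)=\sum_t\langle M_t,C_tC_t^\top\rangle+2\sum_t\langle p_{t+1},Y_tA_t[\zeta_t]\rangle+\sum_t\langle p_{t+1},D^2F_t[\zeta_t,\zeta_t]\rangle. \tag{A.1}$$

At an SOSP, $Q$ is not negative definite on any subspace of dimension $d+1$.

*Proof.* The first variation of $x_t$ is $\zeta_t$. Its second variation satisfies

$$x''_{t+1}=(I+DF_t)x''_t+D^2F_t[\zeta_t,\zeta_t]+2Y_tA_t[\zeta_t]+2\,\overline{C_tC_t^\top}H_t .$$

Pair this with $p_{t+1}$ and sum over $t$. The Hessian of (3.2) is then $Q(C)+\nabla^2g[\zeta_L,\zeta_L]$. Hence $Q\ge0$ on $\{\zeta_L=0\}$, which has codimension at most $d$. ∎

**Definable sets.** We use the following facts about the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996).

- Semialgebraic sets and analytic functions restricted to compact boxes are definable. First-order formulas preserve definability.
- A definable set is a finite union of analytic cells, and the cells can be chosen so that a given definable function is analytic on each.
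- A definable family of nonempty sets has a definable selection.

We also use the o-minimality of the real exponential field (Wilkie, 1996), through the fibre dimension formula.

## Appendix B. Proofs for main results

### B.1 Proofs for Sections 4.1 and 4.2

Take a sequence of SOSPs, indexed by $k$, with $\lambda_k\to\lambda$. Assume that $\|x_0\|$, $\sum_t\|R_t\|^2$ and $\|p_L\|$ are bounded.

Put $s_t=\sum_{t'<t}w_{t'}$ and $I_t=[s_t,s_{t+1}]$. Layers with $w_t=0$ are identity maps and can be omitted. Let $y^k$ interpolate $(\tau_t,x_t,p_t)$ linearly at the nodes $s_t$. On $I_t$ set

$$u^k=h_t/w_t,\qquad Z^k=R_tR_t^\top/w_t .$$

Extend $y^k$ as a constant, and $(u^k,Z^k)$ by zero, to a common bounded interval.

Let $B_k$ be a nonempty union of intervals $I_t$ whose largest length tends to zero. After passing to a subsequence, $y^k$ converges uniformly to a Lipschitz curve $y$, the controls converge weak-$*$ to $(u,Z)$, and $B_k$ converges to a compact set $\Omega$ in the Hausdorff metric. Every neighbourhood of $\Omega$ eventually contains $B_k$, so

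$$|\Omega|\ge\limsup_k|B_k|,\qquad \int_\Omega u\ge\limsup_k\int_{B_k}u^k. \tag{B.1}$$

**Lemma B.1 (Limiting optimality conditions).** Conditions (3.3)–(3.5) hold at almost every $s\in\Omega$.

*Proof.* Call $s\in\Omega$ *two-sided* if $\Omega$ accumulates at $s$ from both sides. All but countably many points of $\Omega$ are two-sided. At such a point, the length of the interval $I_t$ containing $s$ tends to zero, because nodes approach $s$ from both sides.

Hence the node values used on that interval converge to $y(s)$. The discrete recursions, the identity $M_tR_tR_t^\top=0$ and the normalization $u^k+\operatorname{tr}Z^k=1$ are all affine in $(u^k,Z^k)$. Taking weak limits on $\Omega$ gives (3.3) and (3.4).

For (3.5), let $\Pi(s)$ be the orthogonal projector onto $\ker M(y(s))$. Fix a two-sided $s_0\in\Omega$ that is a Lebesgue point of $1_\Omega$, $\Pi$ and $Z$. Suppose (3.5) fails at $s_0$. By antisymmetry, there are $a,a'$ with $Ma=Ma'=0$ and $\omega(Y_a,Y_{a'})<0$ there.

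*An oscillating variation.* Take $c\in\mathbb R^{d+1}$ and a small $\gamma>0$ such that $s_0+\gamma$ is two-sided. For $s=s_0+\gamma\sigma$ with $0\le\sigma\le1$, set

$$\alpha(s)=1_\Omega(s)\,\Pi(s)\sum_{j=1}^{d+1}c_j\big(a\cos2\pi j\sigma+a'\sin2\pi j\sigma\big).$$

Set $\alpha=0$ outside this window. Put $Y=\overline{\alpha Z+Z\alpha^\top}$ and $\Lambda(s)=\int_0^sYH$. As $\gamma\to0$, the function $Y(s_0+\gamma\sigma)$ converges in $L^1(0,1)$ to

$$Y^\circ(\sigma)=\sum_jc_j\big(Y_a\cos2\pi j\sigma+Y_{a'}\sin2\pi j\sigma\big).$$

This function has mean zero. So $\Lambda$ vanishes before the window, is $O(\gamma)$ on it, and is $o(\gamma)$ after it.

*Discretization.* Let $\alpha_t$ be the mean of $\alpha$ on $I_t$, and let $\alpha^k$ be the resulting step function. By Lebesgue differentiation, $\alpha^k\to\alpha$ almost everywhere on $\Omega$. Since $\int\|\alpha^k\|\le\int\|\alpha\|$ and $\alpha$ vanishes off $\Omega$, the convergence holds in $L^1$ on the whole interval.

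Use $C_t=\alpha_tR_t$ in Lemma A.1. The step functions $Y_t/w_t$ converge weak-$*$ to $Y$, and they tend to zero in $L^1$ off $\Omega$. Therefore the sums $\Lambda_t=\sum_{t'<t}Y_{t'}H_{t'}$ satisfy $\max_t\|\Lambda_t-\Lambda(s_t)\|\to0$.

*Evaluation of $Q$.* In the following estimates, first $k\to\infty$ and then $\gamma\to0$. Both ends of the window are two-sided, so the layers starting in it have total size tending to $\gamma$. Thus

$$\sum_tw_t\|\Lambda_t\|=o(\gamma),\qquad \sum_tw_t\|\Lambda_t\|^2=o(\gamma^2),\qquad \sum_t\|Y_t\|=O(\gamma).$$

Grönwall's inequality gives $\max_t\|\zeta_t-\Lambda_t\|=o(\gamma)$.

The first sum in (A.1) tends to $\int\langle M,\alpha Z\alpha^\top\rangle$, which is zero because $M\alpha=0$. The third sum is $o(\gamma^2)$. With $p$, $A$ and $H$ evaluated at $s_0$, the second sum is

$$2\gamma^2\int_0^1\Big\langle p,\;Y^\circ(\sigma)\,A\Big[\int_0^\sigma Y^\circ H\Big]\Big\rangle d\sigma+o(\gamma^2)
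=\gamma^2\,\omega(Y_a,Y_{a'})\sum_j\frac{c_j^2}{2\pi j}+o(\gamma^2).$$

These are quadratic forms in $c$, so the estimates are uniform for $\|c\|=1$. For small $\gamma$ and large $k$, the form $Q$ is therefore negative definite on a subspace of dimension $d+1$. This contradicts Lemma A.1. ∎

**Lemma B.2 (From positive measure to an analytic arc).** Let $\mathcal K$ be a set of pairs $(y,v)$ and let $\Phi$ be a map on $\mathcal K$, both definable in $\mathbb R_{\rm an}$. Let $y(s)$ be Lipschitz. Suppose that for each $s$ in a set $\Omega$ of positive measure there is $v$ with $(y(s),v)\in\mathcal K$ and $\dot y(s)=\Phi(y(s),v)$. Then some analytic curve in $\mathcal K$ solves $\dot y=\Phi(y,v)$.

*Proof.* Choose a definable set $\mathcal Y$ of least dimension such that $\Omega\cap y^{-1}(\mathcal Y)$ has positive measure. We may take $\mathcal Y$ to be an analytic cell. At each non-isolated point of that set of times, $\dot y(s)$ is tangent to $\mathcal Y$. So the definable set

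$$\mathcal Y'=\{y\in\mathcal Y:\ \Phi(y,v)\text{ is tangent to }\mathcal Y\text{ for some }v\text{ with }(y,v)\in\mathcal K\}$$

is also visited on a subset of $\Omega$ of positive measure. By minimality, $\dim\mathcal Y'=\dim\mathcal Y$.

Choose a definable selection $v(y)$ on $\mathcal Y'$. Both $v(y)$ and the tangent field $\Phi(y,v(y))$ are analytic on some nonempty open subset of $\mathcal Y$. An integral curve of this field is the required arc. ∎

We apply this with $v=(u,Z)$ and with $\Phi$ given by (3.3). The set $\mathcal K$ is cut out by (3.4), (3.5) and either (D1) or (D0), inside a compact box containing the limit curve. It is definable by Assumption 1.

**Proof of Theorem 4.1.** Suppose the conclusion fails for $\eta=1/k$, for every $k$. Divide each objective by its $\lambda$, so that $\lambda=1$ and $\|p_L\|\le D$. Let $B_k$ be the union of the intervals with $w_t\le1/k$ and $\operatorname{rank}R_t\ge2$. By (B.1), $|\Omega|\ge\varepsilon$.

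On these layers $\dim\ker M_t\ge2$, since $M_tR_t=0$. This is a closed condition, so $\dim\ker M\ge2$ throughout $\Omega$. Lemmas B.1 and B.2 produce an arc of type (D1), contradicting regularity. ∎

**Proof of Corollary 4.2.** Bounded objective values bound $\sum_t\|R_t\|^2$, hence $x_L$, hence $\nabla g(x_L)$. So Theorem 4.1 applies with one $D$ for all $L$. At most $(1+D)/\eta$ layers have $w_t>\eta$.

Part 1 follows from $w_t\ge1/L$, and part 2 from $w_t\ge\|T_t\|_\star$. In part 3, all layers eventually have $w_t\le\eta$. The truncation therefore removes total trace norm $o(1)$, and the Lipschitz bound of Appendix A applies. ∎

**Proof of Theorem 4.3.** Otherwise there are SOSPs as in the statement with $L\to\infty$ and $\|p_L\|>k\lambda_k$. Rescale the objectives so that $\|p_L\|=1$. Then $\lambda_k\to0$.

At least $L/2$ layers have $\|R_t\|^2\le2D/L$. Take any $d+1$ of them. On these layers use $C_t=c_tv_te_1^\top$, where $v_t$ is a unit eigenvector for the least eigenvalue $\lambda_k-\|G_t\|_2$ of $M_t$. All $Y_t$ and $\zeta_t$ are then $O(L^{-1/2}\|c\|)$, so

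$$Q(C)\le\sum_tc_t^2\big(\lambda_k-\|G_t\|_2\big)+O(\|c\|^2/L).$$

By Lemma A.1, all but $d$ of the layers with $\|R_t\|^2\le 2D/L$ satisfy $\|G_t\|_2\le\lambda_k+O(1/L)$. Let $B_k$ be the union of their intervals. Then $G=0$ on $\Omega$, and (B.1) gives $\int_\Omega u\ge\frac12$.

For $L\ge4K$, each residual branch has Lipschitz constant at most $K(h_t+\|T_t\|_2)\le\frac34$. These constants sum to at most $K(1+D)$. Thus distances between samples in the forward pass, and $\|p_t\|$ in the backward pass, retain at least a fraction $e^{-2K(1+D)}$ of their starting values. On $\Omega$ the samples are therefore distinct and $p\ne0$.

Lemmas B.1 and B.2, applied on $\Omega\cap\{u>0\}$, produce an arc of type (D0). This contradicts regularity. ∎

### B.2 Proofs for Section 4.3

Write $z_i=(\tau,X_i)$. We treat the values $\Theta_i$ and the first derivatives $\Theta_i'$ of the network at $z_i$ as independent variables.

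A *test system with $k$ controls* involves at most $N$ samples, some of which are designated as *moving*. It consists of an open set of tuples $(y,(\Theta_i),(\Theta_i'),v)$ with $v\in\mathbb R^k$, and smooth functions $u$, $T$ and $\Gamma$ on that set. We require:

- The functions $u$ and $T$ do not depend on the $\Theta_i'$, and $\Gamma$ takes values in $\mathbb R^{k+1}$.
- The $z_i$ are distinct, and $\dot z_i=(u,ub_i+TH_i)\neq0$ for each moving sample.
- The derivative of $\Gamma$ with respect to the $\Theta'_i$ of the moving samples is onto.

A network *solves* the system if some smooth curve $(y,v)$ stays in the open set and satisfies both (3.3) and $\Gamma\equiv0$.

Put $J=2d+1$. Call a finite-dimensional space $\mathcal V$ of smooth scalar functions *rich* if its members can realize arbitrary derivatives of orders $0,\dots,J+1$ at any $N$ distinct points.

**Lemma B.3 (Overdetermined systems are generically unsolvable).** Fix a test system, a smooth $\Theta_0$ and a rich space $\mathcal V$. Almost no network in $\Theta_0+\mathcal V^{(m+n)\varrho}$ solves the system.

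*Proof.* Differentiate $\Gamma$ along (3.3) at $s=0$. The $j$th derivative $\Gamma^{(j)}$ is a smooth function of $y(0)$, of $v(0),\dots,v^{(j)}(0)$, and of the derivatives of $\Theta$ at the $z_i$ up to order $j+1$.

Since $y^{(j)}$ involves derivatives of $\Theta$ only up to order $j$, those of order $j+1$ enter, for $j\ge1$, only through

$$\sum_i\frac{\partial\Gamma}{\partial\Theta_i'}\;D^{j+1}\Theta(z_i)[\dot z_i,\dots,\dot z_i,\,\cdot\,].$$

When $\dot z_i\ne0$, contracting a symmetric tensor with $j$ copies of $\dot z_i$ is a surjective operation. This is immediate in coordinates where $\dot z_i$ is the first basis vector.

The derivative of $(\Gamma^{(0)},\dots,\Gamma^{(J)})$ with respect to the derivatives of $\Theta$ of orders $1,\dots,J+1$ is thus block triangular, with surjective diagonal blocks. By richness, this map is a submersion.

It has $(k+1)(J+1)$ components. Apart from the network, it has at most $J+k(J+1)$ variables. Its zero set is therefore a manifold of smaller dimension than the space of networks, and its projection to that space is null. ∎

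**Lemma B.4 (Degenerate arcs are overdetermined).** There is a countable family of test systems, independent of the network, such that every network with a degenerate arc solves one of them.

*Proof.* By analyticity, we may shorten the arc so that all ranks below are constant. In particular, each of $u$, $X_i-X_j$, $P_i$, $H_i$, $TH_i$ and $T^\top P_i$ vanishes everywhere or nowhere.

Merge coinciding samples by adding their $P_i$, and shorten again if necessary. This preserves (3.3), $G$ and $\omega$. If $u>0$, reparametrize so that $u=1$; then every sample moves. If $u=0$, the moving samples are those with $TH_i\ne0$.

In each case we describe $T$ by $k$ coordinates and list identities that hold along the arc. The identities are linear in the $\Theta_i'$. We show that they have rank at least $k+1$ in the variables of the moving samples. Keeping $k+1$ independent ones gives a test system. The construction uses only finite choices, local frames and local coordinates. The last two can be drawn from countable atlases fixed in advance, so the family is countable.

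Throughout, $\dot G=\sum_i(\dot P_iH_i^\top+P_i\dot H_i^\top)$ is computed from (3.3) and

$$\dot H_i=u\,\partial_\tau H_i+A_i[ub_i+TH_i].$$

When $u=0$, this gives $\langle\dot G,Y\rangle=\omega(T,Y)$, sample by sample.

**Arcs of type (D1).** Let $\nu=\dim\ker M\ge2$. The kernel consists of the vectors $(Uz,Vz)$, $z\in\mathbb R^\nu$, where $U$ and $V$ have orthonormal columns and

$$GV=-U,\qquad G^\top U=-V.$$

We extend $U,V$ locally to smooth functions of $G$, using the spectral subspace of the $\nu$ eigenvalues of $M$ nearest zero. By (3.4), $T=USV^\top$ with $S\succeq0$. Let $q=\operatorname{rank}S$. Put $\pi_i=U^\top P_i$ and $\psi_i=V^\top H_i$, so that

$$\sum_i\pi_i\psi_i^\top=-I_\nu. \tag{B.2}$$

Identify a symmetric $\nu\times\nu$ matrix $Y$ with $UYV^\top$. The space

$$E=\{aS+Sa^\top:\ a\in\mathbb R^{\nu\times\nu}\}$$

is tangent at $S$ to the manifold of positive semidefinite matrices of rank $q$. Let $e=\dim E$ and $f=\nu(\nu+1)/2$, so $e\le f$. If $u=1$, then $k=e$ coordinates describe $S$. If $u=0$, then $q\ge1$; we normalize $\operatorname{tr}S=1$, and $k=e-1$ coordinates suffice.

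Differentiating the kernel equation and using (3.5) gives two families of identities:

$$\langle\dot G,Y\rangle=0\quad\text{for all symmetric }Y, \tag{B.3}$$

$$\omega(Y,Y')=0\quad\text{for all }Y,Y'\in E. \tag{B.4}$$

*Step 1: the rank of (B.4).* Call this rank $\kappa$. It is the dimension of the space of forms $\omega|_{E\times E}$ obtained as the $A_i$ of the moving samples vary.

The map $V^\top A_i[U\,\cdot\,]$ is an arbitrary linear operator on $\mathbb R^{\nu\times\varrho}$. So the forms contributed by sample $i$ are spanned by

$$(Y,Y')\mapsto(a^\top Y'\pi)(a'^\top Y\psi)-(a^\top Y\pi)(a'^\top Y'\psi), \tag{B.5}$$

where $a,a'\in\mathbb R^\nu$, $\pi$ is any column of $\pi_i$, and $\psi$ is any column of $\psi_i$. For fixed $\pi,\psi$ these span $\mathcal L_\pi\wedge\mathcal L_\psi$, where

$$\mathcal L_\pi=\{Y\mapsto a^\top Y\pi:\ a\in\mathbb R^\nu\}\subseteq E^*.$$

Call such a pair *active* if $S\pi\ne0$ and $S\psi\ne0$. Its sample is moving. Multiplying (B.2) by $S$ on both sides shows that the vectors $S\pi$ of active pairs span the range of $S$.

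For nonzero $z$ in the range of $S$, consider the $\nu$-dimensional subspace $E_z=\{az^\top+za^\top:a\in\mathbb R^\nu\}\subseteq E$. On it,

$$Y\pi=(z^\top\pi)a+(a^\top\pi)z.$$

Hence $\mathcal L_\pi$ restricts onto $E_z^*$ if $z^\top\pi\neq0$. If $z^\top\pi=0$, it restricts onto the span of the single functional $a\mapsto a^\top\pi$. In particular $\dim\mathcal L_\pi=\nu$ whenever $S\pi\ne0$.

For an active pair, the kernel of the wedge map on $\mathcal L_\pi\otimes\mathcal L_\psi$ consists of the symmetric tensors over the intersection. Therefore

$$\dim(\mathcal L_\pi\wedge\mathcal L_\psi)=\nu^2-\tfrac12j(j+1),\qquad j=\dim(\mathcal L_\pi\cap\mathcal L_\psi).$$

This gives three bounds.

- **(a)** If $q\ge1$, an active pair exists and $j\le\nu$. So $\kappa\ge\nu(\nu-1)/2$.
- **(b)** Suppose $q\ge2$ and some active pair is not parallel. Choose $z\ne0$ in the range of $S$ with $z^\top\pi=0$. Restriction to $E_z$ distinguishes $\mathcal L_\pi$ from $\mathcal L_\psi$. Thus $j\le\nu-1$ and $\kappa\ge f$.
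- **(c)** Suppose $q\ge2$ and all active pairs are parallel. Choose two with $S\pi$ and $S\pi'$ independent, and choose $z$ in the range of $S$ with $z^\top\pi\ne0=z^\top\pi'$. Restriction to $E_z$ is injective on $\mathcal L_\pi\wedge\mathcal L_\pi$ and zero on $\mathcal L_{\pi'}\wedge\mathcal L_{\pi'}$. Their sum is therefore direct, and $\kappa\ge\nu(\nu-1)$.

*Step 2: the case $u=1$.* For symmetric $S'$, add $VS'V^\top H_i$ to each $\partial_\tau H_i$. This changes $\dot G$ by $-US'V^\top$ and leaves $\omega$ unchanged. So (B.3) and (B.4) together have rank at least $f+\kappa$. This exceeds $k=e$, because either $q=0$ and $e=0$, or $\kappa\ge1$ by (a).

*Step 3: the case $u=0$ and $\nu\ge3$.* We need rank $k+1=e$. If $q=1$, then $e=\nu$ and (a) suffices. If $q\ge2$, then (b) or (c) gives $\kappa\ge f\ge e$.

*Step 4: the case $u=0$, $\nu=2$ and $q=1$.* Suppose a non-moving sample has a nonzero column $\psi$. Then $S\psi=0$, so $S=I-\psi\psi^\top/\|\psi\|^2$ is determined by the state and the values $\Theta_i$. We can take $k=0$, and (a) suffices.

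Otherwise (B.2) shows that the columns $\pi$ of the moving samples span $\mathbb R^2$. Choose coordinates with $S=e_1e_1^\top$. Each moving sample has a column $\psi$ with $e_1^\top\psi\ne0$. Taking $a=e_2$ and $a'=e_1$ in (B.5) gives

$$\omega(S,Y)=(e_1^\top\psi)\,e_2^\top Y\pi .$$

As $\pi$ varies, these functionals of the symmetric matrix $Y$ span a plane. So (B.3) has rank at least $2=k+1$.

*Step 5: the case $u=0$ and $\nu=q=2$.* Here $k=2$, and (b) suffices unless all active pairs are parallel along the arc. In that case two samples, say $1$ and $2$, have

$$\pi_i=\ell_i\alpha_i^\top,\qquad \psi_i=\ell_i\beta_i^\top,$$

with $\ell_1,\ell_2$ independent and $\alpha_i,\beta_i\in\mathbb R^\varrho$ nonzero. By (c), $\kappa\ge2$.

The $2\times2$ minors of $[\pi_1,\psi_1]$ vanish along the arc, so their derivatives supply further identities. It is enough to vary $A_1,A_2$ in a way that changes one of these derivatives and leaves (B.4) unchanged.

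Choose $B,B'\in\mathbb R^{\varrho\times\varrho}$ with $\alpha_1^\top B\beta_2=\alpha_2^\top B'\beta_1=1$. Prescribe the changes

$$\Delta\dot H_1=H_2B^\top,\qquad \Delta\dot P_1=-P_2B',\qquad \Delta\dot H_2=H_1B'^\top,\qquad \Delta\dot P_2=-P_1B.$$

The matrices $N_i=\Delta\dot P_i\,H_i^\top+P_i\,\Delta\dot H_i^\top$ satisfy

$$N_1+N_2=0,\qquad U^\top N_1V=\ell_1\ell_2^\top-\ell_2\ell_1^\top .$$

In particular $\langle N_i,UYV^\top\rangle=0$ for every symmetric $Y$.

These changes can be realized. The required equations are

$$\Delta A_i[TH_i]=\Delta\dot H_i,\qquad \Delta A_i^*[T^\top P_i]=-\Delta\dot P_i .$$

Both $TH_i$ and $T^\top P_i$ are nonzero, so the only compatibility condition is $\langle N_i,T\rangle=0$, which holds.

By (B.5), the change in $\omega|_{E\times E}$ due to sample $i$ is a multiple of $\det[Y\ell_i,Y'\ell_i]$. Its value at $(S,Y')$ is $\langle N_i,UY'V^\top\rangle=0$ for all $Y'$. Since $S\ell_i\ne0$, the multiple is zero. Thus (B.4) is unchanged.

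Since $\Delta\dot G=0$, the derivatives of $U$ and $V$ are also unchanged. The derivative of $[\pi_1,\psi_1]=\ell_1[\alpha_1^\top,\beta_1^\top]$ therefore changes by

$$\ell_2\,\big[-\alpha_2^\top B',\ (B\beta_2)^\top\big].$$

If no minor detected this change, some scalar $c$ would satisfy $-B'^\top\alpha_2=c\alpha_1$ and $B\beta_2=c\beta_1$. Pair the first equation with $\beta_1$ and the second with $\alpha_1$. This gives $c\,\alpha_1^\top\beta_1=-1$ and $c\,\alpha_1^\top\beta_1=1$, a contradiction. The total rank is therefore at least $3=k+1$.

**Arcs of type (D0).** Here $u=1$. Discard the samples with $P_i=0$. If a remaining sample has $H_i\equiv0$, keep only that sample and replace $T$ and $P_i$ by zero. One entry of $\dot H_i=0$ then gives a test system with $k=0$.

Assume now that all $P_i$ and $H_i$ are nonzero. Put

$$\mathcal N=\{Y:\ Y^\top P_i=0\text{ and }YH_i=0\text{ for all }i\},\qquad f=\dim\mathcal N^\perp .$$

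Fixing maximal independent sets of columns of the $P_i$ and of the $H_i$ gives smooth local frames for the subspaces used below. Replacing $T$ by its projection onto $\mathcal N^\perp$ changes neither (3.3) nor $\omega(T,\cdot)$. So $f$ control coordinates suffice.

Vary $\partial_\tau H_i$ and $D_Xb_i$. This leaves $\omega$ unchanged and changes $\langle\dot G,Y\rangle$ by

$$\sum_i\langle Y^\top P_i,\Delta\partial_\tau H_i\rangle-\sum_i\langle P_i,\Delta D_Xb_i[YH_i]\rangle .$$

This expression vanishes for all variations exactly when $Y\in\mathcal N$. So the identity $\dot G=0$ has rank $f$ in these variables.

If all $TH_i$ vanish, or all $T^\top P_i$ vanish, the projected control lies in the corresponding proper subspace of $\mathcal N^\perp$. Then $k<f$ and we are done.

Otherwise choose $i$ with $TH_i\ne0$, and a column $p$ of some $P_j$ with $T^\top p\ne0$. For $z\in\mathbb R^m$ put $Y=zp^\top T$, which depends only on the projected control. Since $M=0$, we may apply (3.5) with $a=\operatorname{diag}(I,0)$ and $a'=\operatorname{diag}(zp^\top,0)$. This gives $\omega(T,Y)=0$. The coefficient of $A_i$ in this identity is

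$$(T^\top p\,z^\top P_i)\otimes(TH_i)-(T^\top P_i)\otimes(z\,p^\top TH_i).$$

If the second term vanishes for all $z$, choose $z$ with $z^\top P_i\neq0$. Otherwise, using $m\ge2$, choose $z$ so that $z\,p^\top TH_i$ is not a multiple of $TH_i$. In either case the coefficient is nonzero. By linearity, it is then nonzero for some coordinate vector $z$. The total rank is at least $f+1=k+1$. ∎

**Proof of Theorem 4.4.** For each test system, the parameters at which the equations in Lemma B.3 have a solution form a projection of a $\sigma$-compact set. This set is measurable, so Fubini's theorem applies below.

*Part 1.* By Hermite interpolation, the polynomials of degree at most $N(J+2)$, multiplied by $e^{-\|z\|^2}$, form a rich space. Condition on all coefficients of higher degree in (4.1). Lemmas B.3 and B.4 give $N$-regularity almost surely. Now intersect over $N$.

*Part 2.* It suffices to show that the $W$ neurons span a rich space for almost all $(a_j,c_j)_j$. We use a dimension argument as in Sontag (2002).

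Richness fails exactly when, at some $N$ distinct points, a nonzero linear functional of the derivatives up to order $J+1$ annihilates every neuron. The points and the functional range over a semialgebraic set of some dimension $d_0$, independent of $W$.

Linear combinations of tanh neurons are dense in $C^{J+1}$ on compact sets (Pinkus, 1999, Theorem 4.1). So each fixed functional annihilates only a proper analytic subset of the parameters of one neuron. The tuples that it annihilates have codimension at least $W$.

All these sets are definable in the real exponential field. By the fibre dimension formula, the tuples that fail to be rich have codimension at least $W-d_0$. They form a null set once $W>d_0$. ∎

### B.3 Proofs for Section 4.4

Write $\mathcal F$ for the trace-norm objective and $\sigma_j$ for singular values.

**Proof of Proposition 4.5.** *Part 1.* Weyl's inequality gives $|\det(I+T)|\le\prod_j(1+\sigma_j(T))$. Let $a$ be the mean of the $mL$ singular values of all the layers. By the inequality of arithmetic and geometric means,

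$$|\det X_L|\le(1+a)^{mL},$$

with equality only if every singular value equals $a$.

A small positive multiple of $I$ in one layer lowers $\mathcal F$ below $\mathcal F(0)=4$. So every minimizer has $\det X_L>1$. If the displayed inequality were strict, taking all $T_t=a'I$ for a suitable $a'<a$ would give the same determinant at lower cost. Hence all singular values equal $a>0$.

*Part 2.* Minimizers satisfy $\sum_t\|T_t\|_\star\le4$. On this ball, the states, the objective and the $G_t$ differ from their values at $\delta=0$ by $O(\delta)$, uniformly in $L$. For now, let $o(1)$ refer to the joint limit $\delta\to0$, $L\to\infty$.

The function $\phi(v)=(v-3)^2+\log\max\{1,|v|\}$ has a unique minimizer $v_*>1$, which satisfies $2v_*(3-v_*)=1$. At $\delta=0$,

$$\mathcal F\ge\phi(\det X_L)+\sum_{t,j}\big[\sigma_j(T_t)-\log(1+\sigma_j(T_t))\big],$$

and equal scalar layers attain $\phi(v_*)+o(1)$. Every minimizer of the perturbed problem therefore has

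$$\max_t\|T_t\|=o(1),\qquad \det X_L=v_*+o(1),\qquad \sum_t\|T_t\|_\star=\log v_*+o(1).$$

At $\delta=0$ we have $G_t=2(\det X_L-3)\det X_L\,(I+T_t)^{-\top}$. It follows that $G_t=-I+o(1)$ at the perturbed minimizer.

Let $T_t=USV^\top$ be a compact singular value decomposition. Stationarity gives $G_t^\top U=-V$, so $V=U+o(1)$ and

$$\langle G_t,T_t^2\rangle=-\operatorname{tr}(SV^\top US)=-(1+o(1))\|T_t\|^2 .$$

Replace layer $t$ by two consecutive layers equal to $T_t/2$. The penalty is unchanged, and the state after them changes by $\frac14T_t^2H_t+O(\delta\|T_t\|^2)$. The loss therefore changes by $-(\frac14+o(1))\|T_t\|^2$.

Let $\mathcal F_L^*$ be the minimum at depth $L$. For fixed small $\delta$ and all large $L$, we obtain

$$\max_t\|T_t\|^2\le8(\mathcal F_L^*-\mathcal F_{L+1}^*).$$

The sequence $\mathcal F_L^*$ is nonnegative, and it is nonincreasing because zero layers can be inserted. So the right side tends to zero as $L\to\infty$. By Theorems 4.1 and 4.4, the layers of rank at least two almost surely have vanishing total trace norm. The total trace norm stays bounded away from zero, which proves the claim. ∎

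**Proof of Proposition 4.6.** Minimizers have bounded total trace norm. Put $\chi_t=e^{-\|X_t\|^2}$. Then $X_L=\sum_t\chi_tT_t+O(\delta)$, so

$$\mathcal F\ge g(X_L)+\|X_L\|_\star+\sum_t(1-\chi_t)\|T_t\|_\star-O(\delta).$$

The function $g+\|\cdot\|_\star$ is strongly convex with minimizer $I$. The single update $T_0=I$ attains its minimum value up to $O(\delta)$. Every minimizer therefore has

$$X_L=I+O(\delta^{1/2}),\qquad \sum_t(1-\chi_t)\|T_t\|_\star=O(\delta).$$

Let $t$ be the last index with $\|X_t\|\le\delta^{1/4}$. For small $\delta$ we have $t<L$. All later layers have $1-\chi_{t'}\ge\delta^{1/2}/2$, so their total trace norm is $O(\delta^{1/2})$. Hence $X_{t+1}=I+O(\delta^{1/2})$, and (3.1) gives $T_t=I+O(\delta^{1/4})$. ∎
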